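# Robust Online Learning against Malicious Manipulation without Convexity: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—When malicious data generators best respond to a linear classifier, its scores become quadratic in its parameters. The regret bounds of Li, Liang, and Tizghadam for clairvoyant generators assume that the resulting cost is still convex. We ask what a polynomial-time classifier can achieve when it is not. For the multiclass hinge loss, we find an explicit threshold on the regularization weight. At or above it, regret $O(\sqrt T)$ is achievable. Below it, the best dimension-free regret achievable in polynomial time is $T/(\log T)^{1/2+o(1)}$, under the randomized Exponential Time Hypothesis. This holds for any number of classes and any fixed delay in the generators' observation of the model. The obstruction weakens as the number $M$ of features grows: the unavoidable worst-case excess cost per round is $M^{-1/2+o(1)}$ for the hinge loss and $M^{-1+o(1)}$ for the cross-entropy loss. It disappears if a few features are always zero in unmanipulated data.**

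## I. Introduction

We study online classification when some samples come from generators that alter their features to obtain a favorable outcome. In the model of Li, Liang, and Tizghadam [1], a malicious generator has a linear preference over the class scores and pays a quadratic manipulation cost. It observes the classifier with some delay, and the classifier receives the true labels with another delay. The motivating application is network flow classification, where a flow may reshape its traffic to gain priority.

A distinctive aspect of this model is that normal and malicious samples occur in every class. In particular, a flow that already deserves top priority may also manipulate. Such a flow moves in the direction that helps the classifier, and its cost can be concave in some directions. The analysis of clairvoyant generators in [1] assumes this cost to be convex. We ask whether that assumption is needed for efficient learning, and what the best efficient guarantee is without it.

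Two difficulties arise. First, the natural convex relaxation contains points that no linear classifier realizes. Second, a classifier can approximate those points by placing a large weight on a rarely used feature, so a tight lower bound must exclude every such use of the features.

Our contributions are as follows.

- For the hinge loss, we compute the regularization weight $\gamma^*$ at which the cost becomes convex, and we show that it is also the exact threshold for efficient learning with polynomially sub-linear regret.
- We propose an algorithm, `LOLC`, that needs no convexity of the manipulated cost. Its excess cost per round is $O(M^{-1/2})$ for Lipschitz losses and $O(M^{-1})$ for smooth losses. The excess vanishes if some features are *idle*, meaning zero in all unmanipulated samples.
- We prove that both exponents of $M$ are optimal. For the hinge loss, we also determine the optimal exponent of $\log T$ in the dimension-free regret.

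TABLE I: Polynomial-time regret for bounded delays and $K$ classes. The last column holds for every $\delta>0$ under the assumptions of Theorems 4 and 5.

| Setting | Achievable | Not achievable |
|---|---|---|
| Hinge, $\gamma_c\ge\gamma^*$ | $O(\sqrt T)$ | |
| Hinge, $\gamma_c<\gamma^*$ | $O(\sqrt T+T/\sqrt M)$ | $O(T/M^{1/2+\delta})+\mathrm{poly}(M)T^{1-\delta}$ |
| Same, uniformly in $M$ | $O(T\sqrt{\log\log T/\log T})$ | $O(T/(\log T)^{1/2+\delta})$ |
| Cross-entropy | $O(\sqrt T+T/M)$ | $O(T/M^{1+\delta})+\mathrm{poly}(M)T^{1-\delta}$ |
| Either loss, $K$ idle features | $O(\sqrt T)$ | |

Sec. II reviews earlier work, and Sec. III states the model. Sec. IV gives the algorithms and Sec. V the lower bounds. Sec. VI returns to flow classification, and Sec. VII concludes.

## II. Related Work

### A. Learning against Manipulation

Efficient guarantees for this type of model have mainly relied on convexity. Dong et al. [2] obtain it in binary classification by letting only negative samples manipulate. Miller et al. [3] require the response to be weak relative to the curvature of the loss. Cyffers et al. [4] allow strong responses, provided that they make classification harder. Our algorithm needs none of these conditions, although, like [1] and unlike [2], it knows the generators' cost. Other work bounds the zero-one regret under bounded or graph-based manipulation [5], [6], including responses to past classifiers [7].

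Semidefinite relaxation of quadratic terms is standard, and Wang et al. [8] solve an offline least-squares prediction game by semidefinite programming. Filling a norm deficit along a harmless direction is familiar from trust-region methods [9]. Our treatment of the two delays follows Quanrud and Khashabi [10] and Anava et al. [11].

### B. Computational Hardness

NP-hardness is known for strategic classification with the zero-one loss and more general costs or preferences [12], [13]. Anagnostides et al. [14] establish a computational phase transition for performatively *stable* points. Our threshold concerns optimality, with a convex loss and a single known quadratic manipulation cost. We know of no earlier matching bounds on polynomial-time regret in this setting.

The closest reduction is that of Diakonikolas, Kane, and Manurangsi [15] for proper learning of halfspaces with a margin. From it we take the idea of encoding a gap satisfiability instance at scale $1/\sqrt n$. Under a Lipschitz loss, sparse constraints alone do not preserve a gap of that order. We therefore add tests on random subsets of geometrically increasing sizes, a device inspired by the moment sketches of Indyk and Woodruff [16].

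## III. System Model and Problem Formulation

### A. Online Classification Model

There are $M$ features and $K\ge2$ classes. All norms are Euclidean or Frobenius, and $(a)_+=\max(a,0)$. In round $t$, the classifier commits to a model
$$A_t\in\mathcal H=\{A\in\mathbb R^{M\times K}:\|A\|\le Z\}.$$
A sample $(x_t,y_t,m_t)$ then arrives, with $\|x_t\|\le X$ and label $y_t$. Here $m_t=1$ if its generator is malicious, and $m_t=0$ otherwise.

The loss $L(s,y)$ is convex and Lipschitz in the score vector $s\in\mathbb R^K$, with efficiently computable values and subgradients. We call it *smooth* if its gradient is Lipschitz. The two losses used in [1] are

- HL: $L(s,y)=\sum_{k\ne y}(1+s_k-s_y)_+$;
- CEL: $L(s,y)=\ln\sum_ke^{s_k}-s_y$, which is smooth.

### B. Feature Manipulation and Delayed Feedback

A malicious generator sees the model with delay $\xi\ge0$ and chooses $\hat x$ to minimize $b^TA_{t-\xi}^T\hat x+\gamma_g\|\hat x-x_t\|^2$. We assume that $\gamma_g>0$ and that the entries of $b$ are not all equal. The classifier thus observes
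$$\hat x_t=x_t+m_tA_{t-\xi}\beta,\qquad \beta=-b/(2\gamma_g),$$
where $A_t=0$ for $t\le0$.

The pair $(y_t,m_t)$ is revealed at the end of round $t+\tau_t$. The classifier knows $\beta$ and $\xi$, so it can then recover $x_t$. Apart from $\xi$, this is the information used by `ROLC-C-D` in [1]. We write
$$D_T=\sum_{t=1}^T\tau_t,\qquad \Lambda_T=\sqrt{(1+\xi)T+D_T}.$$
As in [1], step sizes may depend on $T$ and $D_T$.

### C. Problem Formulation

For a regularization weight $\gamma_c\ge0$, the cost of using $A$ while the generator responds to $A'$ is
$$c_t(A,A')=L(A^Tx_t+m_tA^TA'\beta,\,y_t)+\gamma_c\|A\|^2 .$$
The samples and delays are arbitrary but fixed in advance, and the classifier may randomize. Its regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^Tc_t(A_t,A_{t-\xi})-\min_{A\in\mathcal H}\sum_{t=1}^Tc_t(A,A).$$
For $\xi=0$, this is the quantity bounded in Theorems 2 and 4 of [1]. For $\xi>0$, the benchmark in [1] keeps the manipulated features fixed, whereas ours lets the generators respond to the benchmark model.

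We treat $K,b,\gamma_g,\gamma_c,X,Z$ as fixed algebraic constants. The $O(\cdot)$ notation may depend on them and on $L$, but not on $M$, $T$, or the delays. An algorithm is *efficient* if it runs in time polynomial in $M$ and $T$. We describe algorithms in exact arithmetic; inverse-polynomial precision suffices.

## IV. Efficient Online Classification

### A. The Convex Regime

Number the classes so that $\beta_1=\max_k\beta_k$, making class 1 the generators' favorite. Let $g=\mathbf 1-Ke_1$, so that $g^T\beta<0$. Define
$$\gamma^*=\frac{\|g\|\|\beta\|-g^T\beta}{2}=\frac{\sqrt{K(K-1)}\,\|b\|+\sum_k(b_k-b_1)}{4\gamma_g}. \tag{1}$$
Let $v$ be the unit vector along $\beta/\|\beta\|-g/\|g\|$. Direct calculation gives
$$(g^Tv)(\beta^Tv)=-\gamma^*,\qquad \beta^Tv>0,\qquad v_1>v_k\ \ (k\ne1). \tag{2}$$
For HL, dropping the positive parts gives
$$L(s,y)\ge K-1+(\mathbf 1-Ke_y)^Ts, \tag{3}$$
with equality if the entries of $s$ differ by at most 1.

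**Theorem 1.** *Let $L$ be HL. If $\gamma_c\ge\gamma^*$, then every $c_t(A,A)$ is convex in $A$, and an efficient algorithm has regret $O(\Lambda_T)$. If $\gamma_c<\gamma^*$, then $c_t(A,A)$ is non-convex on $\mathcal H$ for every malicious sample of class 1.*

*Proof.* HL is the maximum of $|I|+g_I^Ts$ over sets $I$ of classes other than $y$, where $g_I=\sum_{k\in I}(e_k-e_y)$. In a malicious round, the quadratic part of the corresponding piece of $c_t(A,A)$ is
$$\sum_{\text{rows }a\text{ of }A}\big[(g_I^Ta)(\beta^Ta)+\gamma_c\|a\|^2\big].$$
The least eigenvalue of $\frac12(g_I\beta^T+\beta g_I^T)$ is $\frac12(g_I^T\beta-\|g_I\|\|\beta\|)$. This is at least $-\gamma^*$, because $\|g_I\|\le\|g\|$ and $g_I^T\beta\ge g^T\beta$. Hence every piece is convex when $\gamma_c\ge\gamma^*$. Normal rounds are always convex.

Conversely, take a malicious sample of class 1 and $A=wv^T$ with $w$ small. By (2) and (3), its cost is an affine function of $w$ plus $(\gamma_c-\gamma^*)\|w\|^2$, which is not convex if $\gamma_c<\gamma^*$.

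For the regret bound we use the following standard lemma (cf. [10], [11]).

**Lemma 1.** *Let $\Omega\ni0$ be a closed convex set of radius $O(1)$, and let $f_t$ be convex with subgradients of norm $O(1)$ on $\Omega$. Set $\eta=1/\Lambda_T$ and*
$$\omega_t=\Pi_\Omega\Big(-\eta\sum_{s:\,s+\tau_s<t}\nabla_s\Big),\qquad \nabla_s\in\partial f_s(\omega_s), \tag{4}$$
*where $\Pi_\Omega$ is the projection onto $\Omega$. Then*
$$\sum_tf_t(\omega_t)-\min_{\omega\in\Omega}\sum_tf_t(\omega)\le O(\Lambda_T),\qquad \sum_t\|\omega_t-\omega_{t-\xi}\|=O(\Lambda_T).$$

*Proof.* The undelayed iterates $\omega_t'=\Pi_\Omega(-\eta\sum_{s<t}\nabla_s)$ satisfy the follow-the-regularized-leader bound [17]
$$\sum_t\langle\nabla_t,\omega_t'-\omega\rangle\le\frac{\|\omega\|^2}{2\eta}+\eta\sum_t\|\nabla_t\|^2 .$$
Projection is non-expansive, and $\nabla_s$ is outstanding for at most $\tau_s$ rounds. Hence $\sum_t\|\omega_t-\omega_t'\|=O(\eta D_T)$, and convexity gives the first claim. Each subgradient enters (4) once, so $\sum_t\|\omega_t-\omega_{t-1}\|=O(\eta T)$. The second sum is at most $\xi$ times this. □

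Apply the lemma with $\Omega=\mathcal H$ and $f_t(A)=c_t(A,A)$. Since $c_t(A,A')$ is $O(1)$-Lipschitz in $A'$, the regret is $O(\Lambda_T)$. □

### B. The Non-Convex Regime

*1) Algorithm Design:* We treat the Gram matrix $A^TA$ as a separate variable. Let
$$\Omega=\{(W,G):G\succeq W^TW,\ \operatorname{tr}G\le Z^2\},$$
$$f_t(W,G)=L(W^Tx_t+m_tG\beta,\,y_t)+\gamma_c\operatorname{tr}G .$$
Both are convex, and $f_t(A,A^TA)=c_t(A,A)$.

To deploy a pair $(W,G)$, the classifier must supply the missing part $G-W^TW$. It does so by adding weight on $K$ chosen features. The generators respond to this weight, which produces the desired term in the scores. The side effect is small when the chosen features carry little of the data.

---

**Algorithm 1:** `LOLC`: Lifted OnLine Classification

1. Choose distinct features $i_1,\dots,i_K$ and a sign uniformly at random. Set $U=\pm[e_{i_1},\dots,e_{i_K}]$. If $K$ idle features are known, use those instead.
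2. **for** $t=1$ to $T$ **do**
3. &emsp;Compute $\omega_t=(W_t,G_t)$ by (4), and set $R_t=(G_t-W_t^TW_t)^{1/2}$.
4. &emsp;Set $\zeta_t=\langle W_t,UR_t\rangle/\operatorname{tr}G_t$, with $0/0=0$.
5. &emsp;Commit to $A_t=(1-\zeta_t)(W_t+UR_t)$.
6. &emsp;For each round $s$ whose feedback arrives, recover $x_s$ and compute $\nabla_s$.

---

If the columns of the first component of a point lie in a subspace, the same holds for its projection onto $\Omega$. Indeed, projecting $W$ onto that subspace preserves feasibility and cannot increase the distance. Line 3 therefore reduces to a semidefinite program with $O(K^2)$ variables, and `LOLC` is efficient.

*2) Performance Analysis:*

**Theorem 2.** *Let $M\ge K$ and $\gamma_c\ge0$. The regret of `LOLC` is $O(\Lambda_T+T/\sqrt M)$. It is $O(\Lambda_T+T/M)$ if $L$ is smooth, and $O(\Lambda_T)$ if $K$ idle features are known.*

*Proof.* Since $\operatorname{tr}G_t=\|W_t\|^2+\|R_t\|^2$, we have $|\zeta_t|\le1/2$. Thus
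$$\|A_t\|^2=(1-\zeta_t)^2(1+2\zeta_t)\operatorname{tr}G_t=(1-3\zeta_t^2+2\zeta_t^3)\operatorname{tr}G_t\le\operatorname{tr}G_t .$$
So $A_t\in\mathcal H$, and its regularizer is at most the lifted one.

Put $t'=t-\xi$ and $H_t=W_t^TW_{t'}+R_tR_{t'}$. The actual score vector is
$$\begin{aligned}s_t={}&(1-\zeta_t)(W_t^Tx_t+R_tU^Tx_t)\\&+m_t(1-\zeta_t)(1-\zeta_{t'})(H_t+W_t^TUR_{t'}+R_tU^TW_{t'})\beta .\end{aligned} \tag{5}$$
We compare it with $\bar s_t=W_t^Tx_t+m_tH_t\beta$.

The functions $f_t$ do not depend on $U$, so neither do the lifted iterates or $\bar s_t$. For any fixed matrix $Y$, we have $\mathbb E\|U^TY\|^2=K\|Y\|^2/M$. In particular,
$$\mathbb E\zeta_t^2\le\frac KM\cdot\frac{\|W_t\|^2\|R_t\|^2}{(\operatorname{tr}G_t)^2}\le\frac K{4M}.$$
Hence each of $U^Tx_t$, $U^TW_t$, $U^TW_{t'}$, $\zeta_t$, and $\zeta_{t'}$ is bounded, is linear in $U$, and has second moment $O(1/M)$.

Expand (5) in these five quantities. The constant term is $\bar s_t$. The first-order terms have mean zero because of the random sign. Each higher-order term has expected norm $O(1/M)$ by the Cauchy–Schwarz inequality. Therefore
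$$\|\mathbb E(s_t-\bar s_t)\|=O(1/M),\qquad \mathbb E\|s_t-\bar s_t\|^2=O(1/M).$$
It follows that $\mathbb EL(s_t,y_t)\le L(\bar s_t,y_t)+\epsilon_M$, where $\epsilon_M=O(M^{-1/2})$ by the Lipschitz property. For smooth $L$, a first-order expansion gives $\epsilon_M=O(M^{-1})$.

With idle features, $U^Tx_t=0$. The first component of $\nabla_s$ has columns proportional to $x_s$, so the subspace property above gives $U^TW_t=0$. Then $s_t=\bar s_t$, and we may take $\epsilon_M=0$.

It remains to compare $H_t$ with $G_t$. For positive semidefinite $R$ and $R'$,
$$\|R(R'-R)\|\le\|R'^2-R^2\|. \tag{6}$$
To see this, take orthonormal eigenbases $\{p_i\}$ of $R$ and $\{p'_j\}$ of $R'$, with eigenvalues $\sigma_i$ and $\sigma'_j$. In these bases the two matrices have entries $\sigma_i(\sigma_j'-\sigma_i)p_i^Tp_j'$ and $(\sigma_i+\sigma_j')(\sigma_j'-\sigma_i)p_i^Tp_j'$.

Since $H_t-G_t=W_t^T(W_{t'}-W_t)+R_t(R_{t'}-R_t)$, (6) gives $\|H_t-G_t\|=O(\|\omega_t-\omega_{t'}\|)$. Altogether,
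$$\mathbb Ec_t(A_t,A_{t'})\le f_t(\omega_t)+O(\|\omega_t-\omega_{t'}\|)+\epsilon_M .$$
Sum over $t$ and apply Lemma 1, noting that $(A,A^TA)\in\Omega$ for all $A\in\mathcal H$. □

When $\xi=0$, a single idle feature $i$ suffices. Commit to $A_t=W_t+e_ir_t^T$, where $r_t=R_t^2\beta/\|R_t\beta\|$, or $r_t=0$ if $R_t\beta=0$. Then $A_t^Tx_t=W_t^Tx_t$, $A_t^TA_t\beta=G_t\beta$, and $\|A_t\|^2\le\operatorname{tr}G_t$. Hence $c_t(A_t,A_t)\le f_t(\omega_t)$.

### C. Regret Uniform in the Dimension

**Theorem 3.** *Suppose that $\xi$ and all $\tau_t$ are at most $\sqrt T$. An efficient algorithm has regret $O(T\sqrt{\log\log T/\log T})$ for all $M$. For smooth $L$, its regret is $O(T\log\log T/\log T)$.*

*Proof.* We may assume that $T$ is large. If $M\ge\log T/\log\log T$, run `LOLC` and apply Theorem 2.

Otherwise, consider the models in $\mathcal H$ whose entries are multiples of $1/(\sqrt{MK}\log T)$. There are at most $(1+2Z\sqrt{MK}\log T)^{MK}=T^{O(1)}$ of them. Rounding toward zero shows that restricting to them costs $O(T/\log T)$.

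Divide time into blocks of length $\lceil T^{3/4}\rceil$, and use one model per block. Select it by exponential weights [17] on the block sums of $c_t(A,A)$, with separate copies for the odd and even blocks. Each copy receives all its feedback before its next decision. Each makes $O(T^{1/4})$ decisions with losses of size $O(T^{3/4})$, so its regret is $O(T^{7/8}\sqrt{\log T})$. Finally, $A_{t-\xi}\ne A_t$ in only $O(\xi T^{1/4})$ rounds. □

Without a limit on running time, one may use spacing $1/(\sqrt{MK}\,T)$ and switch at $M=T^{1/8}$. This gives regret $O(T^{15/16}\sqrt{\log T})$ for all $M$. The obstruction in the next section is therefore computational.

## V. Computational Lower Bounds

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3SAT on $n$ variables in time $O(2^{cn})$.

We use the following consequence of sparsification [18], Dinur's PCP theorem [19], and occurrence reduction [20]. There are constants $\delta_0>0$ and $D_0\ge1$ for which the problem below is NP-hard and, under rETH, has no randomized algorithm with running time $2^{O(n^{1-\delta})}$ for any $\delta>0$.

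*Gap-3SAT.* The input is a formula on $n$ variables, with three literals per clause and between 1 and $D_0$ occurrences of each variable. Distinguish satisfiable formulas (YES) from those in which every assignment violates at least a fraction $\delta_0$ of the clauses (NO).

### A. Hinge Loss

**Theorem 4.** *Let $L$ be HL. Fix any $K,b,\gamma_g$, any $Z>0$, and any $0\le\gamma_c<\gamma^*$. For every sufficiently large constant $X$, every fixed $\xi\ge0$, and every $\delta>0$, the following hold even without feedback delay.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has regret $O(T/M^{1/2+\delta})+\mathrm{poly}(M)T^{1-\delta}$.*
2. *Under rETH, no efficient algorithm has regret $O(T/(\log T)^{1/2+\delta})$ for all $M$.*

*Proof.* We first turn a formula into random linear tests on a vector $z\in\mathbb R^n$, and then turn the tests into samples. Throughout, $n$ is sufficiently large. Let
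$$\theta=\sqrt{2\ln n},\qquad J=\lfloor\log_2n\rfloor+1,\qquad \lambda=\frac1{384\,\theta J}.$$
A test is a pair $(u,\vartheta)$, and $z$ passes it if $u^Tz\le\vartheta$. Draw one of the following three types with equal probability.

1. *Clause test.* Take a random clause, with variables $i_1,i_2,i_3$ and literal signs $\sigma_1,\sigma_2,\sigma_3$. Set $u=-\sum_l\sigma_le_{i_l}$ and $\vartheta=1$.
2. *Coordinate test.* Set $u=\pm e_i$, with a random index and sign, and $\vartheta=1$.
3. *Subset test.* Draw $j$ uniformly from $\{0,\dots,J-1\}$ and a uniform set $I$ of $2^j$ indices. Set $u=2^{-j/2}\sum_{i\in I}\pm e_i$, with independent signs, and $\vartheta=\theta$.

Let $P(z)=\mathbb E(u^Tz-\vartheta)_+$. The subset tests prevent $z$ from cheaply concentrating its norm on a few coordinates.

**Lemma 2.** *A satisfying assignment $z\in\{\pm1\}^n$ fails the test with probability at most $1/n$. For a NO instance, every $z$ with $\|z\|^2\le4\theta^2n$ satisfies*
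$$P(z)+\lambda\Big(1-\frac{\|z\|^2}n\Big)\ge\frac{2\delta_0\lambda}{3D_0}.$$

*Proof.* A satisfying assignment passes all tests of the first two types. By Hoeffding's inequality, it fails a subset test with probability at most $e^{-\theta^2/2}=1/n$.

For the second claim, write $P=(P_1+P_2+P_3)/3$ according to type, and let
$$S_+=\frac1n\sum_i(z_i^2-1)_+,\qquad S_-=\frac1n\sum_i(1-z_i^2)_+ .$$
Let $\bar z\in\{\pm1\}^n$ be a sign vector of $z$. Then $P_1(\bar z)\ge2\delta_0$ and $|z_i-\bar z_i|\le|z_i^2-1|$. There are at least $n/3$ clauses, so
$$P_1(z)\ge2\delta_0-3D_0(S_++S_-). \tag{7}$$
For the coordinate tests,
$$P_2(z)=\frac1{2n}\sum_i(|z_i|-1)_+\ge\frac1{2n(2\theta+1)}\sum_{|z_i|<2\theta}(z_i^2-1)_+ . \tag{8}$$

For the subset tests, let $n_j$ count the indices with $z_i^2\ge4\theta^22^j$. The norm bound gives $2^jn_j\le n$. At scale $j$, the set $I$ therefore contains such an index with probability at least
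$$1-e^{-2^jn_j/n}\ge\frac{2^jn_j}{2n}.$$
Given such a set $I$, fix one such index. With probability at least $1/4$, its term in $u^Tz$ is at least $2\theta$ and the remaining terms have a non-negative sum. Hence
$$P_3(z)\ge\frac{\theta}{8Jn}\sum_j2^jn_j\ge\frac1{64\theta Jn}\sum_{|z_i|\ge2\theta}z_i^2 . \tag{9}$$
For the last step, charge each $i$ to the largest $j$ with $4\theta^22^j\le z_i^2$. This $j$ is less than $J$ and satisfies $2^j>z_i^2/(8\theta^2)$.

By (8) and (9), $P_2+P_3\ge6\lambda S_+$. Since $1-\|z\|^2/n=S_--S_+$, the left side of the claim is at least
$$\frac{P_1}3+\lambda(S_++S_-)\ge\frac\lambda{3D_0}\big[P_1+3D_0(S_++S_-)\big].$$
Now apply (7). □

**Lemma 3.** *From a Gap-3SAT instance one can efficiently construct a number $C^\circ$ and a samplable distribution of samples with $M=n+1$ and $\|x\|=O(1)$, whose expected cost $\bar c$ has the following properties. For a YES instance, some $A\in\mathcal H$ has $\bar c(A,A)\le C^\circ+O(1/n)$. For a NO instance, all $A,A'\in\mathcal H$ satisfy*
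$$\bar c(A,A')\ge C^\circ+\Gamma_n+\Psi(A)-\Psi(A'),$$
*where $\Gamma_n=\Theta(n^{-1/2}(\log n)^{-3/2})$, $\Psi\ge0$, and $\Psi(0)=0$.*

*Proof.* *Construction.* Number the classes so that $d=v_1-v_2$ is the least of the differences $v_1-v_k$, $k\ne1$. By (2), $0<d\le\sqrt2$. Let $r=\min\{Z,(2\|\beta\|)^{-1/2}\}$ if $\gamma_c>0$, and $r=Z$ if $\gamma_c=0$. Set
$$h=\frac r{\sqrt2},\quad \varepsilon=\frac1{4Kh},\quad \mu=\frac d4,\quad q=\frac{1-\gamma_c/\gamma^*}8,\quad q'=\frac{q\mu}4,\quad \kappa=\frac{q'\lambda}{h^2\sqrt n}.$$
Define $\alpha$ and $p$ as follows.

- If $\gamma_c>0$, set $\alpha=0$ and $p=(\gamma_c+\kappa)/\gamma^*$.
- If $\gamma_c=0$, set $\alpha=r^2\beta^Tv/h$ and $p=1/(2+2\alpha/\varepsilon)$.

In both cases $p$ is bounded away from zero, and all $A\in\mathcal H$ satisfy
$$(p\gamma^*-\gamma_c)(r^2-\|A\|^2)\ge\kappa(r^2-\|A\|^2). \tag{10}$$

Write feature vectors as elements of $\mathbb R\times\mathbb R^n$. The distribution is given below, where $(u,\vartheta)$ is a random test. For large $n$, the first six probabilities sum to at most 1. All features are bounded, since $\|u\|\le3$ and $\vartheta\le\sqrt n$.

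| Type | Generator | Features | Label | Probability |
|---|---|---|---|---|
| 1 | malicious | $(-\alpha,0)$ | 1 | $p$ |
| 2 | normal | $(\varepsilon,0)$ | 1 | $p\alpha/\varepsilon$ |
| 3 | normal | $(-\varepsilon,0)$ | 1 | $q$ |
| 4 | normal | $(\varepsilon,0)$ | 2 | $q$ |
| 5 | normal | $(1,0)/(dh)$ | 1 | $q$ |
| 6 | normal | $(1+\vartheta/\sqrt n,\,-u)/(dh)$ | 1 | $q'$ |
| 7 | normal | $0$ | 1 | remainder |

Let
$$C^\circ=(1-q-q')(K-1)+q\mu-(p\gamma^*-\gamma_c)r^2 .$$
For $A\in\mathcal H$, let $A^\perp=A(\mathrm{Id}-vv^T)$, and define $\rho\in\mathbb R$ and $z\in\mathbb R^n$ by
$$A(e_1-e_2)=dh\,(\rho,\ z/\sqrt n).$$
Apply (3) to types 1–4 and 7. The linear terms of types 1 and 2 cancel, and those of types 3 and 4 sum to $q\mu\rho$. These five types thus contribute at least
$$(1-q-q')(K-1)+p\langle Ag,A'\beta\rangle+q\mu\rho \tag{11}$$
to the expected loss.

*YES instances.* For a satisfying assignment $z$, take $A=A'=h(1,z/\sqrt n)v^T$. This model has norm $r$ and $\rho=1$.

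The score of type 1 is $(r^2\beta^Tv-\alpha h)v$, and the scores of types 2–4 are $\pm\varepsilon hv$. All have norm at most $1/2$, so (11) is exact. Moreover, $\langle Ag,A\beta\rangle=-\gamma^*r^2$ by (2).

Type 5 has score $v/d$ and hence zero loss. Type 6 has score $(1-(u^Tz-\vartheta)/\sqrt n)\,v/d$, so its loss is zero whenever $z$ passes the test. By Lemma 2, $\bar c(A,A)\le C^\circ+O(1/n)$.

*NO instances.* Define
$$N=\frac{\|\beta\|}{2\|g\|}gg^T+\frac{\|g\|}{2\|\beta\|}\beta\beta^T,\qquad \Psi(A)=\frac{p\|g\|}{2\|\beta\|}\|A\beta\|^2,\qquad \Delta=-g^T\beta>0 .$$
The matrix $N$ is positive semidefinite, with $Nv=\gamma^*v$ and $\operatorname{tr}N=2\gamma^*-\Delta$. Its other eigenvalues are therefore at most $\gamma^*-\Delta$. The AM–GM inequality gives
$$\begin{aligned}p\langle Ag,A'\beta\rangle&\ge-p\operatorname{tr}(ANA^T)+\Psi(A)-\Psi(A')\\&\ge-p\gamma^*\|A\|^2+p\Delta\|A^\perp\|^2+\Psi(A)-\Psi(A').\end{aligned} \tag{12}$$

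For types 5 and 6, keep only the hinge term of class 2. Their losses are then at least, respectively,
$$(1-\rho)_+\qquad\text{and}\qquad \frac{(u^Tz-\vartheta)_+}{\sqrt n}-2|\rho-1| .$$
Since $\mu\le1/2$, we have $(1-\rho)_++\mu\rho\ge\mu+\mu|\rho-1|$. Combining these bounds with (10)–(12) and the regularizer shows that $\bar c(A,A')-C^\circ-\Psi(A)+\Psi(A')$ is at least
$$\kappa(r^2-\|A\|^2)+p\Delta\|A^\perp\|^2+2q'|\rho-1|+\frac{q'}{\sqrt n}P(z). \tag{13}$$

Next, $\|A\|^2=\|Av\|^2+\|A^\perp\|^2$ and $\|Av-h(\rho,z/\sqrt n)\|\le\sqrt2\|A^\perp\|/d$. The quantities $\|A\|$, $|\rho|$, and $\|z\|/\sqrt n$ are $O(1)$. Since $r^2=2h^2$, there is a constant $C$ with
$$r^2-\|A\|^2\ge h^2\Big(1-\frac{\|z\|^2}n\Big)-C\big(\|A^\perp\|+|\rho-1|\big).$$
For large $n$, we have $C\kappa\le2q'$ and $\|z\|^2\le4\theta^2n$. Completing the square in $\|A^\perp\|$ and applying Lemma 2, we bound (13) below by
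$$\frac{q'}{\sqrt n}\Big[P(z)+\lambda\Big(1-\frac{\|z\|^2}n\Big)\Big]-\frac{C^2\kappa^2}{4p\Delta}\ \ge\ \frac{2q'\delta_0\lambda}{3D_0\sqrt n}-O(1/n).$$
This proves the lemma. □

We now finish the proof of Theorem 4. Run the assumed algorithm on $T$ independent samples from Lemma 3, simulating the generators. Rounding features and probabilities to $O(\log n)$ bits changes expected costs by $O(1/n)$.

For a YES instance, the expected average cost is at most $C^\circ+O(1/n)$ plus the regret bound divided by $T$. For a NO instance, it is at least $C^\circ+\Gamma_n-O(1/n)$. This holds because $(A_t,A_{t-\xi})$ is independent of sample $t$, and $\sum_t[\Psi(A_t)-\Psi(A_{t-\xi})]\ge0$.

Costs are bounded, so $n^2$ independent runs estimate the expected average cost within $O(1/n)$ with probability at least $0.9$. We can therefore decide the instance whenever the regret bound is $o(T\Gamma_n)$.

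For part 1, take $T$ to be a sufficiently large power of $n$. For part 2, take $T=2^{\lceil n^{1-\delta'}\rceil}$, where $\delta'>0$ satisfies $(1-\delta')(1/2+\delta)>1/2$. The total running times are $\mathrm{poly}(n)$ and $2^{O(n^{1-\delta'})}$, respectively. □

### B. Extension to the Cross-Entropy Loss

**Theorem 5.** *Let $L$ be CEL, with $K=2$, $\beta=(1,-1)$, $\gamma_c=0$, $Z=1/\sqrt2$, and $X=1$. Fix $\xi\ge0$ and $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has regret $O(T/M^{1+\delta})+\mathrm{poly}(M)T^{1-\delta}$, even without feedback delay.*

*Proof.* We may assume $\delta<1$. Take a graph with $n$ vertices, edge set $\mathcal E$, and clique number $j$. Define a random vector $u\in\mathbb R^n$ as follows:

- for each edge $\{i,l\}$, $u=e_i\pm e_l$ with a random sign, with probability $1/(2n^2)$;
- for each vertex $i$, $u=e_i$ with probability $(n-\deg i)/(2n^2)$;
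- $u$ is uniform on $\{\pm1\}^n$ with probability $1/(4n)$;
- otherwise $u=0$.

Expanding the moments gives
$$\mathbb E(u^Tz)^2=\frac3{4n}\|z\|^2,\qquad \mathbb E(u^Tz)^4=\frac3{4n}\|z\|^4+\frac3{n^2}\sum_{\{i,l\}\in\mathcal E}z_i^2z_l^2 .$$
The Motzkin–Straus theorem [21] states that the last sum has maximum $(1-1/j)/2$ on the unit sphere. The largest fourth moment on the unit ball is thus
$$\nu_j=\frac3{4n}+\frac3{2n^2}\Big(1-\frac1j\Big).$$

The vector $w=A(e_1-e_2)$ ranges over the unit ball. Let $z$ be its first $n$ coordinates, and let $w'=A'(e_1-e_2)$. For a score difference $a$, label 1 has loss $\ell(a)=\ln(1+e^{-a})$. A uniformly random label has expected loss $\ln2+\phi(a)$, where
$$\phi(a)=\ln\cosh(a/2)=\frac{a^2}8-\frac{a^4}{192}+O(a^6),$$
and $\phi(a)\ge a^2/9$ for $|a|\le1$.

Let $\varepsilon=n^{-4}$ and $M=n^{\lceil21/\delta\rceil}$. With probability $1/2$, draw a malicious sample with zero features and label 1. Otherwise, draw a normal sample with a uniformly random label. Its feature vector is $(\varepsilon u,0)$ with probability $1/M$, is $e_i$ with probability $1/M$ for each $i>n$, and is zero otherwise. Then
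$$2\bar c(A,A')=\ell(w^Tw')+\ln2+\frac1M\Big[\mathbb E\phi(\varepsilon u^Tz)+\sum_{i>n}\phi(w_i)\Big].$$
Since $\ell$ is convex and decreasing,
$$\ell(w^Tw')\ge\ell(1)+\frac{1-\|w\|}{1+e}\ge\ell(1)+\frac{1-\|w\|^2}9 .$$
Consequently,
$$\begin{aligned}2\bar c(A,A')&\ge\ell(1)+\ln2+\frac1M\Big[\mathbb E\phi(\varepsilon u^Tz)+\frac{1-\|z\|^2}9\Big]\\&\ge\ell(1)+\ln2+\frac1M\Big[\frac{3\varepsilon^2}{32n}-\frac{\varepsilon^4\nu_j}{192}-O(n^{-21})\Big].\end{aligned}$$
The second step uses $|u^Tz|\le\sqrt n$ and $3\varepsilon^2/(32n)\le1/9$. Taking $w=w'=(z,0)$ for a Motzkin–Straus maximizer $z$ attains this bound within $O(n^{-21}/M)$.

Run the assumed algorithm with $T$ a sufficiently large power of $M$. Its expected average cost is then within $O(n^{-21}/M)$ of an explicit function of $j$. The values of this function at different $j$ are separated by at least a constant times $n^{-20}/M$. Polynomially many runs therefore determine the clique number. □

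## VI. Application to Network Flow Classification

The default experiments in [1] use $K=4$, $b=(1,2,4,8)$, $\gamma_g=0.8$, and $\gamma_c=0.1$. Formula (1) gives
$$\gamma^*=\frac{\sqrt{1020}+11}{3.2}\approx13.4 .$$
Thus, for HL on a ball, the convexity hypothesis of Theorems 2 and 4 of [1] fails for every malicious top-priority flow. Restoring it would require about 134 times as much regularization. By Theorem 4 above, no efficient algorithm can recover a $\sqrt T$ guarantee at these parameters for all bounded data, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is a worst-case statement and does not conflict with the accuracy measured in [1].

Theorem 2 suggests an alternative to heavier regularization. The operator can expose fields that ordinary traffic leaves at zero and that generators can alter at the same cost as other features. With four such fields, or one when $\xi=0$, regret $O(\Lambda_T)$ is efficiently achievable for both losses. We have not evaluated this design on traffic traces.

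## VII. Conclusion

For the hinge loss, the convexity assumption of [1] marks the exact boundary of efficient learning with polynomially sub-linear regret, once the feature bound is large enough. Below the threshold, the optimal exponent is $1/2$ in both $M$ and $\log T$, under standard complexity assumptions. A fixed delay in the generators' observations does not remove the obstruction, but a few idle features do.

For the cross-entropy loss, we have determined the worst-case exponent of $M$, using one choice of parameters for the lower bound. Its exact computational threshold and its optimal dimension-free regret remain open.
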